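# Global convergence and rates of the FB merit function method over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract** The Fischer–Burmeister (FB) merit function of a monotone symmetric cone complementarity problem is in general nonconvex, and its level sets may be unbounded. We prove that gradient descent on this function, with a suitable fixed step size, nevertheless converges to a solution from every starting point. We assume that the problem is strictly feasible, that its two mappings are semialgebraic with Lipschitz derivatives, and that these derivatives add up to the identity. This covers all linear, second-order cone and semidefinite programs with strictly feasible primal and dual. For continuously differentiable monotone problems, we also prove that the local error bound for the natural residual (NR) is equivalent to the local Polyak–Łojasiewicz inequality for the FB merit function. Neither uniqueness nor strict complementarity is needed. Along the way we obtain two global gradient inequalities, one of them for affine problems, with absolute constants and optimal exponents.

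**Keywords** Symmetric cone · FB merit function · Global convergence · Error bound · Gradient inequality

## 1 Introduction

Throughout, $\mathbb A=(\mathbb V,\circ,\langle\cdot,\cdot\rangle)$ is a Euclidean Jordan algebra with cone of squares $\mathcal K$, and $F,G:\mathbb V\to\mathbb V$ are continuously differentiable. The symmetric cone complementarity problem (SCCP) asks for $\zeta\in\mathbb V$ with

$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$

We write $S$ for its solution set. The problem is *strictly feasible* if $F(\zeta)$ and $G(\zeta)$ both lie in $\operatorname{int}\mathcal K$ for some $\zeta$.

The NR and FB functions

$$\phi_{\rm NR}(x,y):=x-(x-y)_+,\qquad \phi_{\rm FB}(x,y):=x+y-(x^2+y^2)^{1/2}$$

vanish exactly at the *complementary pairs*, that is, when $x,y\in\mathcal K$ and $\langle x,y\rangle=0$. Here $(\cdot)_+$ is the projection onto $\mathcal K$. Hence $S$ is the zero set of the continuously differentiable function

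$$\Psi(\zeta):=\tfrac12\|\phi_{\rm FB}(F(\zeta),G(\zeta))\|^2,$$

and the basic merit function method for (1) is

$$\zeta^{k+1}=\zeta^k-t\nabla\Psi(\zeta^k). \tag{2}$$

Bi, Pan and Chen [2] proved that $\phi_{\rm FB}$ and $\phi_{\rm NR}$ have the same growth. Their motivation was the convergence rate of methods that minimize $\Psi$. For problems that are merely monotone, two obstacles stand between their theorem and such a rate.

The first is convergence itself. Stationary points of $\Psi$ are known to be solutions of monotone problems [6,9,17,21], so every accumulation point of (2) is a solution. However, $\Psi$ can have unbounded level sets even for a strictly feasible linear program, and this argument does not produce an accumulation point. The usual remedies are to strengthen monotonicity or to modify the FB function by a penalty term [5,14,23]. Splitting methods, whose local rates for conic programs were recently studied in [7,12], owe their global convergence to nonexpansiveness. The iteration (2) does not have that property in general.

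The second obstacle is that an error bound controls the value of $\Psi$, whereas a rate requires control of its gradient. The two are equivalent for convex functions [4], and locally for $C^2$ functions [19], but $\Psi$ is in general neither. Linear rates for FB-type descent methods have been obtained under strong monotonicity [18,22].

In this paper we address both obstacles for monotone pairs $(F,G)$, as specified in Definition 2.1. This class includes the standard form, in which $G$ is the identity and $F$ is monotone.

Theorem 3.1 shows that (2), with a step size below a stated threshold, converges to a solution from every starting point. It assumes strict feasibility, semialgebraic mappings with Lipschitz derivatives, and the normalization $F'+G'=I$. The usual formulation of a conic program has this normalization up to an isometry, and every affine monotone pair acquires it after a linear change of variable.

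Theorem 3.2 needs none of these additional assumptions. It shows that the local NR error bound is equivalent to the local inequality $\|\nabla\Psi\|^2\ge\mu\Psi$. When $\nabla\Psi$ is locally Lipschitz, both are equivalent to uniform local linear convergence of (2). To our knowledge, both theorems are new already for semidefinite programs.

The global result rests on a geometric observation. Far from the origin in a level set, $-\nabla\Psi$ stays a fixed angle away from the outward radial direction. The iterates could therefore escape only by turning forever, and semialgebraicity excludes this. The comparison of a function with powers of the radius along arcs, which we use for this last step, comes from the proof of Thom's gradient conjecture [15] and its version at infinity [11]. Those papers treat continuous flows of analytic or $C^2$ functions, so we give a separate proof for the discrete iteration.

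## 2 Preliminaries

We refer to [8] for the following facts. The algebra need not be simple, and $e$ denotes its unit.

The cone $\mathcal K$ is self-dual. We write $u\preceq w$ for $w-u\in\mathcal K$. Self-duality shows that $0\preceq u\preceq w$ implies $\|u\|\le\|w\|$. The square root preserves the order on $\mathcal K$ [10, Prop. 8].

For $h\in\mathbb V$, the operators $\mathcal L_hu:=h\circ u$ and $\mathcal P_h:=2\mathcal L_h^2-\mathcal L_{h^2}$ are self-adjoint, and

$$\mathcal P_h\mathcal K\subseteq\mathcal K,\qquad \mathcal P_{h+se}=\mathcal P_h+2s\mathcal L_h+s^2I\quad(s\in\mathbb R). \tag{3}$$

Let $h=\sum_i h_ie_i$ be a spectral decomposition. The Jordan frame $\{e_i\}$ determines the orthogonal Peirce decomposition $\mathbb V=\bigoplus_{i\le j}\mathbb V_{ij}$. On $\mathbb V_{ij}$, the operators $\mathcal L_h$ and $\mathcal P_h$ are multiplication by $(h_i+h_j)/2$ and $h_ih_j$, respectively. Consequently, as quadratic forms,

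$$\mathcal L_h^2\le\mathcal L_{h^2}\quad(h\in\mathbb V),\qquad \mathcal L_{h^2}\le2\mathcal L_h^2\quad(h\in\mathcal K). \tag{4}$$

Put $\psi:=\frac12\|\phi_{\rm FB}\|^2$. We use two known results. The first passes from simple to general algebras by summing squares over the simple ideals.

**Theorem 2.1** (a) ([2, Theorem 3.1]) *For all $x,y\in\mathbb V$,*

$$(2-\sqrt2)\|\phi_{\rm NR}(x,y)\|\le\|\phi_{\rm FB}(x,y)\|\le(2+\sqrt2)\|\phi_{\rm NR}(x,y)\|.$$

(b) ([13,17]) *The function $\psi$ is differentiable, and $\nabla\psi$ is globally Lipschitz. We denote a Lipschitz constant by $L_0$.*

The function $\psi$ is semialgebraic, because $(x^2+y^2)^{1/2}$ is the only $c\in\mathcal K$ with $c^2=x^2+y^2$. We need three standard facts about semialgebraic functions.

**Theorem 2.2** (a) *A semialgebraic function of one variable either vanishes for all large $r$, or has a convergent Puiseux expansion at infinity with leading term $Cr^\alpha$, where $C\ne0$ and $\alpha\in\mathbb Q$. The expansion may be differentiated termwise.*

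(b) *Let $X\subseteq\mathbb V$ and $u:X\to[0,\infty)$ be semialgebraic. Suppose that $\|\zeta\|\to\infty$ and $u(\zeta)\to0$ along some sequence in $X$. Then there is a semialgebraic arc $\xi:(r_0,\infty)\to X$ with $\|\xi(r)\|=r$ and $u(\xi(r))\to0$.*

(c) *Let $f$ be semialgebraic and $C^1$. Suppose that a bounded sequence satisfies, for some $C_1,C_2>0$ and all $k$,*

$$f(\zeta^k)-f(\zeta^{k+1})\ge C_1\|\zeta^{k+1}-\zeta^k\|^2,\qquad \|\nabla f(\zeta^{k+1})\|\le C_2\|\zeta^{k+1}-\zeta^k\|.$$

*Then it converges to a stationary point of $f$.*

See [3] for (a) and for the curve selection lemma. Part (b) is that lemma applied to $\{(\zeta/\|\zeta\|^2,u(\zeta)):0\ne\zeta\in X\}$ at the origin, followed by a reparametrization. Part (c) follows from [1, Theorem 2.9].

**Definition 2.1** We call $(F,G)$ a *monotone pair* if, for all $\zeta,\xi,d\in\mathbb V$,

$$\langle F(\zeta)-F(\xi),G(\zeta)-G(\xi)\rangle\ge0,\qquad \|(F'(\zeta)+G'(\zeta))d\|\ge\|d\|.$$

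A monotone pair is *normalized* if $F'+G'\equiv I$.

*Example 2.1* **The standard form.** If one mapping is the identity and the other is monotone, they form a monotone pair. Taking $F(\zeta)+G(\zeta)$ as the new variable normalizes it; this is Minty's parametrization [16]. For any affine monotone pair, the same substitution amounts to using the fixed preconditioner $(U^*U)^{-1}$ in (2), where $U=F'+G'$. For a nonlinear pair, it requires inverting $F+G$.

*Example 2.2* **Conic programs.** Let $\Pi$ be the orthogonal projector onto a subspace $\mathbb W\subseteq\mathbb V$. Consider the primal–dual pair

$$\min\{\langle\hat y,x\rangle:x\in(\hat x+\mathbb W)\cap\mathcal K\},\qquad \min\{\langle\hat x,y\rangle:y\in(\hat y+\mathbb W^\perp)\cap\mathcal K\}.$$

Its optimality conditions are (1) with $F(\zeta)=\hat x+\Pi\zeta$ and $G(\zeta)=\hat y+(I-\Pi)\zeta$. Up to a reflection of the variable, this is the formulation in [6]. The pair is monotone and normalized, and strict feasibility is Slater's condition for both programs.

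*Example 2.3* **An unbounded level set.** Take $\mathbb V=\mathbb R$, $F(\zeta)=\zeta$ and $G\equiv1$. This represents the linear program $\min\{x:x\ge0\}$ and is strictly feasible. As $\zeta\to+\infty$, we have $\Psi(\zeta)\uparrow\frac12$ and $\Psi'(\zeta)\sim1/(2\zeta^2)$.

## 3 Main results

For $z=(x,y)\in\mathbb V\times\mathbb V$ we use the notation

$$c:=(x^2+y^2)^{1/2},\qquad \phi:=x+y-c,\qquad \rho:=\|\phi\|,$$

$$p:=c-y=x-\phi,\qquad q:=c-x=y-\phi,$$

$$g=(a,b):=\nabla\psi(x,y),\qquad E:=\langle a,b\rangle.$$

Note that $\|c\|^2=\langle x^2+y^2,e\rangle=\|z\|^2$. When a point $\zeta$ is given, these quantities are evaluated at $z(\zeta):=(F(\zeta),G(\zeta))$.

We begin with pointwise estimates. Identity (6) below is the Jordan-algebraic form of the computation by which Tseng [21] proved $E\ge0$ for matrices.

**Lemma 3.1** *For all $x,y\in\mathbb V$:*

(a) *$0\preceq p,q\preceq2c$, $\;2p\circ q=\phi^2$, $\;\langle x,y\rangle=\langle c,\phi\rangle+\frac12\rho^2$, and $\langle g,z\rangle=\rho^2$;*

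(b) *$\|g\|\le2\sqrt2\rho$, and hence $\|a\pm b\|\le4\rho$ and $E\le4\rho^2$;*

(c) *$E\ge0$ and $\rho^4\le4E\|z\|^2$;*

(d) *$\langle x+y,a+b\rangle\ge\langle x,y\rangle-6\rho^2$.*

*Proof* (a) Since $x^2,y^2\preceq c^2$, we have $\pm x,\pm y\preceq c$. This gives the first claim. Expanding the products and using $c^2=x^2+y^2$ gives the second. The third follows from $\|x+y\|^2=\|c+\phi\|^2$. The fourth is Euler's identity, since $\psi$ is positively homogeneous of degree two.

For (b)–(d), continuity of $g$ allows us to assume $c\in\operatorname{int}\mathcal K$, which holds on a dense set. Put $h:=\mathcal L_c^{-1}\phi$. Differentiating $c^2=x^2+y^2$ yields

$$a=\phi-x\circ h=q\circ h,\qquad b=\phi-y\circ h=p\circ h. \tag{5}$$

(b) By (4),

$$\|x\circ h\|^2+\|y\circ h\|^2\le\langle h,\mathcal L_{c^2}h\rangle\le2\|c\circ h\|^2=2\rho^2.$$

The triangle inequality in (5) now gives $\|g\|\le2\sqrt2\rho$.

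(c) By (5) and (a),

$$E=\langle\mathcal L_h^2p,q\rangle=\tfrac12A+\tfrac14B,\qquad A:=\langle\mathcal P_hp,q\rangle\ge0,\quad B:=\langle h^2,\phi^2\rangle\ge0. \tag{6}$$

By (4), $\|h\circ\phi\|^2\le B$. Hence $\rho^2=\langle c,h\circ\phi\rangle\le\|z\|\sqrt B\le2\|z\|\sqrt E$.

(d) Since $p+q=c-\phi$, we have $a+b=\phi-\phi\circ h$. Therefore

$$\langle c,a+b\rangle=\langle c,\phi\rangle-\rho^2=\langle x,y\rangle-\tfrac32\rho^2.$$

It remains to add $\langle\phi,a+b\rangle\ge-4\rho^2$. □

The next lemma says that, when $E$ is small, Euler's identity remains nearly true with the origin replaced by any complementary pair that is monotonically related to $z$. The estimate does not depend on the nonzero eigenvalues of that pair. This uniformity will allow us to treat degenerate and nonisolated solutions.

**Lemma 3.2** *Let $z^*=(x^*,y^*)$ be a complementary pair with $\langle x-x^*,y-y^*\rangle\ge0$, and put $D:=\|z-z^*\|$. Then*

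$$\rho\le2\sqrt2D,\qquad \big(\rho^2-\langle g,z-z^*\rangle\big)^2\le90\,\rho D^2\sqrt E. \tag{7}$$

*Proof* By Lemma 3.1(a), the expression in parentheses equals $\langle g,z^*\rangle$. Put $\Delta:=\langle q,x^*\rangle+\langle p,y^*\rangle\ge0$. We first prove, for every $z$, that

$$\langle g,z^*\rangle^2\le\Delta\big(4E+8\sqrt E\,\|(p,q)-z^*\|\big). \tag{8}$$

By continuity we may again assume $c\in\operatorname{int}\mathcal K$, and we keep $h,A,B$ as above. Put $\Theta:=\langle\mathcal P_hq,x^*\rangle+\langle\mathcal P_hp,y^*\rangle$. By (3) and (5), for all real $s$,

$$0\le\langle\mathcal P_{h+se}q,x^*\rangle+\langle\mathcal P_{h+se}p,y^*\rangle=\Theta+2s\langle g,z^*\rangle+s^2\Delta.$$

Thus $\langle g,z^*\rangle^2\le\Theta\Delta$.

To estimate $\Theta$, write $h=\sum h_ie_i$, let $c_{ij}$ be the Peirce components of $c$ for this frame, and put $\tilde h:=\sum h_i|h_i|e_i$. Since $\langle\mathcal P_{\tilde h}c,c\rangle\ge0$,

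$$\|\mathcal P_hc\|^2\le\|\mathcal P_hc\|^2+\langle\mathcal P_{\tilde h}c,c\rangle=2\sum_{i\le j,\ h_ih_j>0}h_i^2h_j^2\|c_{ij}\|^2.$$

On the other hand, $\phi=\mathcal L_hc$ gives

$$B=\langle\mathcal L_{h^2}\phi,\phi\rangle=\sum_{i\le j}\frac{h_i^2+h_j^2}{2}\Big(\frac{h_i+h_j}{2}\Big)^2\|c_{ij}\|^2.$$

Comparing terms, we find $\|\mathcal P_hc\|^2\le2B\le8E$. Since $0\preceq\mathcal P_hp,\mathcal P_hq\preceq2\mathcal P_hc$, it follows that $\|\mathcal P_hp\|^2+\|\mathcal P_hq\|^2\le64E$. Hence

$$\Theta=2A+\langle\mathcal P_hq,x^*-p\rangle+\langle\mathcal P_hp,y^*-q\rangle\le4E+8\sqrt E\,\|(p,q)-z^*\|.$$

This proves (8).

Now we use the monotonicity hypothesis. Since $\langle p,q\rangle=\rho^2/2$ and $\langle x^*,y^*\rangle=0$,

$$\tfrac12\rho^2-\Delta=\langle p-x^*,q-y^*\rangle=\langle x-x^*-\phi,\;y-y^*-\phi\rangle\ge\rho^2-\sqrt2\rho D.$$

Thus $0\le\Delta\le\sqrt2\rho D-\rho^2/2$, and so $\rho\le2\sqrt2D$. It follows that $\|(p,q)-z^*\|\le D+\sqrt2\rho\le5D$ and $4\sqrt E\le8\rho\le23D$. The right side of (8) is therefore at most $\sqrt2\rho D\cdot63D\sqrt E$, which proves (7). □

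**Proposition 3.1** *Let $(F,G)$ be a monotone pair, let $\zeta\in\mathbb V$, and put $U:=F'(\zeta)+G'(\zeta)$. Then*

$$0\le E\le\langle\nabla\Psi(\zeta),U^{-1}(a+b)\rangle\le4\rho\|\nabla\Psi(\zeta)\|, \tag{9}$$

$$\rho^3\le16\,\|z(\zeta)\|^2\,\|\nabla\Psi(\zeta)\|. \tag{10}$$

*If $F$ and $G$ are affine, then every $\zeta^*\in S$ also satisfies*

$$\rho^5\le14^4\,\|z(\zeta)-z(\zeta^*)\|^4\,\|\nabla\Psi(\zeta)\|. \tag{11}$$

*Proof* Put $d:=U^{-1}(a+b)$, $u:=F'(\zeta)d$ and $w:=G'(\zeta)d$. Monotonicity gives $\langle u,w\rangle\ge0$. Since $u-b=a-w$,

$$\langle\nabla\Psi(\zeta),d\rangle=\langle a,u\rangle+\langle b,w\rangle=E+\langle u,w\rangle+\|u-b\|^2\ge E.$$

Together with $\|d\|\le\|a+b\|\le4\rho$, this proves (9). Lemma 3.1(c) then gives (10).

For (11), assume $\rho>0$. Put $z^*:=z(\zeta^*)$, $D:=\|z-z^*\|$ and $\eta:=\|\nabla\Psi(\zeta)\|D^4/\rho^5$. We have $\|\zeta-\zeta^*\|\le\|U(\zeta-\zeta^*)\|\le\sqrt2D$. Using $\rho\le2\sqrt2D$, we get

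$$\langle g,z-z^*\rangle=\langle\nabla\Psi(\zeta),\zeta-\zeta^*\rangle\le\sqrt2\,\eta\rho^5/D^3\le32\eta\rho^2.$$

By (9), $E\le4\eta\rho^6/D^4$. Lemma 3.2 now yields $1\le32\eta+(180\sqrt\eta)^{1/2}$, which is false when $\eta\le14^{-4}$. □

Example 2.3 shows that (10) cannot be replaced by $\rho^{1+j}\le C\|z\|^j\|\nabla\Psi\|$ with $j<2$ and an absolute constant $C$. The exponent in (11) is optimal in the same sense.

*Example 3.1* For small $s>0$, let $(\alpha,\beta)$ be the gradient of the scalar function $\psi$ at $(1,s)$. Then $\alpha\sim s^3/2$ and $\beta\sim s$. With $\mathcal K=\mathbb R^3_+$ and $\tau>0$, take $F(\zeta)=\zeta$ and $G(\zeta)=y^*+M(\zeta-\zeta^*)$, where

$$M=\begin{pmatrix}0&0&\beta\\0&0&-1\\-\beta&1&0\end{pmatrix},\qquad \zeta^*=(\tau,0,\tau),\qquad y^*=(0,s+1/\beta,0).$$

This is a monotone pair with the unique solution $\zeta^*$. At $\zeta=\zeta^*+((1+\alpha)/\beta,1,1/\beta)$ we have $G(\zeta)=(1,s,-\alpha)$. As $\tau\to\infty$,

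$$a\to(0,\alpha,0),\qquad b\to(1,\beta,-\alpha),\qquad \nabla\Psi(\zeta)=a+M^Tb\to(\alpha\beta,0,0).$$

Letting $s\to0$ afterwards gives $\rho\to1$, $D\sim\sqrt3/s$ and $\|\nabla\Psi\|\sim s^4/2$.

We next give a criterion for the boundedness of gradient descent that does not require bounded level sets.

**Proposition 3.2** *Let $f:\mathbb V\to\mathbb R$ be semialgebraic, $C^1$ and bounded below. Fix $\zeta^0$ and put $\Lambda:=\{\zeta:f(\zeta)\le f(\zeta^0)\}$. Suppose that, for some $L>0$,*

$$f(\xi)\le f(\zeta)+\langle\nabla f(\zeta),\xi-\zeta\rangle+\tfrac L2\|\xi-\zeta\|^2\qquad(\zeta\in\Lambda,\ \xi\in\mathbb V). \tag{12}$$

*Suppose also that there are $\delta,\bar r>0$ and $\theta\in(0,1)$ such that all $\zeta\in\Lambda$ with $\|\zeta\|\ge\bar r$ satisfy*

$$\|\nabla f(\zeta)\|\ge\delta\|\zeta\|^{-2},\qquad -\langle\nabla f(\zeta),\zeta\rangle\le\theta\|\nabla f(\zeta)\|\|\zeta\|. \tag{13}$$

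*Then, for every $t\in(0,2/L)$, the sequence $\zeta^{k+1}=\zeta^k-t\nabla f(\zeta^k)$ is bounded.*

*Proof* Write $T\zeta:=\zeta-t\nabla f(\zeta)$ and $\sigma:=t(1-Lt/2)$. By (12),

$$f(\zeta)-f(T\zeta)\ge\sigma\|\nabla f(\zeta)\|^2\qquad(\zeta\in\Lambda). \tag{14}$$

In particular, the iterates stay in $\Lambda$, and $\nabla f$ is bounded on $\Lambda$.

Suppose that the sequence is unbounded. Then no iterate is stationary, so $f_k:=f(\zeta^k)$ decreases strictly. After subtracting a constant from $f$, we may assume $f_k\downarrow0$. Define the semialgebraic set and function

$$\Omega:=\{\zeta\in\Lambda:f(\zeta)>0,\ \|T\zeta\|>\|\zeta\|\ge\bar r\},$$

$$\lambda(\zeta):=\frac{f(\zeta)-f(T\zeta)}{f(\zeta)}\cdot\frac{\|\zeta\|}{\|T\zeta\|-\|\zeta\|}\qquad(\zeta\in\Omega).$$

Thus $\lambda\ge0$ compares the relative decrease of $f$ with the relative increase of the radius. Put $\varepsilon:=\sigma(1-\theta^2)/(2t)$.

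*Step 1: an estimate along arcs.* Let $\xi(r)$ be a semialgebraic arc in $\Omega$ with $\|\xi(r)\|=r$ and $\varphi(r):=f(\xi(r))\sim Cr^{-\alpha}$, where $\alpha>0$. We claim that

$$\liminf_{r\to\infty}\lambda(\xi(r))\ge(1+2\varepsilon)\alpha. \tag{15}$$

Put $\omega:=\xi(r)/r$, $v(r):=-\nabla f(\xi(r))$ and $N:=\|v(r)\|$. The function $N$ is positive and bounded. Decompose $v(r)=m\omega+w$ with $w\perp\omega$. Applying Theorem 2.2(a) to each coordinate, we obtain, uniformly for $|s-r|\le tN$,

$$\xi'(s)=\omega+o(1),\qquad v(s)=v(r)+o(N). \tag{16}$$

By (16) and the identity $\|T\xi(r)\|^2=r^2+2trm+t^2N^2$,

$$-\varphi'(r)=m+o(N),\qquad \|T\xi(r)\|-r=tm+o(N). \tag{17}$$

Both left sides are positive for large $r$, so $m\ge-o(N)$. Also $m\le\theta N$ by (13). Hence, for large $r$, we have $m^2\le\theta^2N^2$ and $\|w\|^2\ge(1-\theta^2)N^2$.

We compare $T\xi(r)$ with the point of the arc at radius $r':=r+tm$. Integrating (16) gives

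$$\varphi(r')=\varphi(r)-tm^2+o(N^2),\qquad T\xi(r)-\xi(r')=tw+o(N).$$

Now apply (12) with base point $\xi(r')$. Since $v(r')=m\omega+w+o(N)$, we get

$$\varphi(r)-f(T\xi(r))\ge tm^2+\sigma\|w\|^2+o(N^2)\ge tm^2+2\varepsilon tN^2+o(N^2).$$

Let $Q:=-\varphi'(r)(\|T\xi(r)\|-r)$. By (17), $Q=tm^2+o(N^2)$, and $0<Q\le tN^2$ for large $r$. Therefore

$$\lambda(\xi(r))=\frac{-r\varphi'(r)}{\varphi(r)}\cdot\frac{\varphi(r)-f(T\xi(r))}{Q}\ge(\alpha+o(1))(1+2\varepsilon+o(1)).$$

This proves (15).

*Step 2: $f_k$ decays faster than every power of the radius.* Put $r_k:=\|\zeta^k\|$ and $R_k:=\max_{j\le k}r_j$. Call $k$ a *record index* if $r_{k+1}>R_k$. There are infinitely many such indices. Since the steps are bounded, $r_k\to\infty$ along them, and $\zeta^k\in\Omega$ for all large record indices. Let $\ell^*\in[0,\infty]$ be the lower limit of $\lambda(\zeta^k)$ along the record indices.

If $\ell^*=0$, Theorem 2.2(b) with $u=f+\lambda$ gives an arc in $\Omega$ on which $f\to0$ and $\lambda\to0$. This contradicts (15). So $\ell^*>0$.

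Fix a rational $\ell\in(0,\ell^*)$. At all large record indices,

$$\log\frac{f_k}{f_{k+1}}\ge\frac{f_k-f_{k+1}}{f_k}\ge\ell\,\frac{r_{k+1}-r_k}{r_k}\ge\ell\log\frac{R_{k+1}}{R_k}.$$

At the other indices, $R_{k+1}=R_k$. Thus $f_kR_k^\ell$ is eventually nonincreasing, and

$$f_kR_k^\ell\le C_\ell\qquad\text{for all }k \tag{18}$$

with some constant $C_\ell$.

The semialgebraic set

$$\{\zeta\in\Omega:f(\zeta)\|\zeta\|^\ell\le C_\ell,\ \lambda(\zeta)\le(1+\varepsilon)\ell\}$$

is bounded. Otherwise it would contain an arc as in Step 1 with $\alpha\ge\ell$, contrary to (15). In view of (18), this shows that $\ell^*\ge(1+\varepsilon)\ell$. Since $\ell\in(0,\ell^*)$ was an arbitrary rational, $\ell^*=\infty$. In particular, (18) holds with $\ell=2$.

*Step 3: contradiction.* At a large record index $j$, inequalities (13) and (14) and the bound $t\|\nabla f(\zeta^j)\|\ge r_{j+1}-r_j$ give

$$f_j-f_{j+1}\ge\frac{\sigma\delta}{t}\cdot\frac{r_{j+1}-r_j}{r_j^2}\ge\frac{\sigma\delta}{t}\Big(\frac1{R_j}-\frac1{R_{j+1}}\Big).$$

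The inequality between the outer terms is trivial at the other indices. Summing over $j\ge k$ gives $f_k\ge\sigma\delta/(tR_k)$ for large $k$. This contradicts (18) with $\ell=2$. □

The two propositions together yield the global convergence theorem.

**Theorem 3.1** *Let $(F,G)$ be a normalized monotone pair for which (1) is strictly feasible. Suppose that $F$ is semialgebraic and that $F'$ is Lipschitz with constant $H\ge0$. Given any $\zeta^0\in\mathbb V$, put $L:=L_0+4H\rho(\zeta^0)$ and choose $t\in(0,2/L)$. Then the sequence (2) converges to a solution of (1). Moreover,*

$$\rho(\zeta^k)\le3R\,(\sigma k)^{-1/4}\qquad(k\ge1), \tag{19}$$

*where $\sigma:=t(1-Lt/2)$ and $R:=\sup_j\|z(\zeta^j)\|<\infty$.*

For affine problems $H=0$, so the admissible step sizes depend neither on the data nor on the starting point.

*Proof* We may assume $\rho_0:=\rho(\zeta^0)>0$. We verify the hypotheses of Proposition 3.2 for $f=\Psi$.

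Normalization gives $x+y=\zeta+F(0)+G(0)$. In particular, $G$ and $\Psi$ are semialgebraic. Together with monotonicity, it also shows that the map $\zeta\mapsto z(\zeta)$ is nonexpansive. Next,

$$\nabla\Psi(\xi)-\nabla\Psi(\zeta)=z'(\xi)^*\big(g(\xi)-g(\zeta)\big)+\big(F'(\xi)-F'(\zeta)\big)^*\big(a(\zeta)-b(\zeta)\big).$$

Theorem 2.1(b) and Lemma 3.1(b) therefore give

$$\|\nabla\Psi(\xi)-\nabla\Psi(\zeta)\|\le L\|\xi-\zeta\|\qquad(\zeta\in\Lambda,\ \xi\in\mathbb V). \tag{20}$$

Integration yields (12).

Let $(\bar x,\bar y)$ be the value of $z$ at a strictly feasible point. There is $\nu>0$ with $\langle\bar x,u\rangle\ge\nu\|u\|$ and $\langle\bar y,u\rangle\ge\nu\|u\|$ for all $u\in\mathcal K$. Below, $O(1)$ denotes terms bounded on $\Lambda$. Recall that $x=p+\phi$ and $y=q+\phi$, where $p,q\in\mathcal K$ and $\|\phi\|\le\rho_0$ on $\Lambda$. Monotonicity gives

$$\begin{aligned}\langle x,y\rangle&\ge\langle x,\bar y\rangle+\langle\bar x,y\rangle-\langle\bar x,\bar y\rangle\\&\ge\nu(\|p\|+\|q\|)-O(1)\ \ge\ \nu\|\zeta\|-O(1).\end{aligned} \tag{21}$$

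By Lemma 3.1(a) and $\|z\|\le\|\zeta\|+O(1)$, we also have $\langle x,y\rangle\le\rho\|\zeta\|+O(1)$. Hence $\rho\ge\nu/2$ at all points of $\Lambda$ of sufficiently large norm. The first inequality in (13) now follows from (10).

For the second, put $d:=a+b$, so that $\|d\|\le4\rho_0$. Lemma 3.1(d) and (21) give $\langle\zeta,d\rangle\ge\nu\|\zeta\|-O(1)$. Thus, for large $\|\zeta\|$, the unit vectors $\omega:=\zeta/\|\zeta\|$ and $\hat d:=d/\|d\|$ satisfy

$$\langle\omega,\hat d\rangle\ge\gamma:=\min\{1/2,\ \nu/(8\rho_0)\}.$$

On the other hand, $\langle\nabla\Psi(\zeta),\hat d\rangle\ge0$ by (9), because $U=I$. Hence

$$-\langle\nabla\Psi(\zeta),\omega\rangle\le-\big\langle\nabla\Psi(\zeta),\,\omega-\langle\omega,\hat d\rangle\hat d\big\rangle\le\sqrt{1-\gamma^2}\,\|\nabla\Psi(\zeta)\|.$$

Proposition 3.2 now shows that the iterates are bounded. By (14) and (20), Theorem 2.2(c) applies with $C_1=\sigma/t^2$ and $C_2=L+1/t$. So the iterates converge to a stationary point, which is a solution by (10).

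Finally, put $s_k:=\rho(\zeta^k)^2$. By (10) and (14), $s_k-s_{k+1}\ge\sigma s_k^3/(128R^4)$. As long as $s_{k+1}>0$, convexity of $s\mapsto s^{-2}$ gives $s_{k+1}^{-2}\ge s_k^{-2}+\sigma/(64R^4)$. Summing proves (19). □

We now characterize linear convergence. The new implication below is (a)$\Rightarrow$(b). The others are standard, and we include their proofs for completeness.

**Theorem 3.2** *Let $(F,G)$ be a monotone pair and let $\bar\zeta\in S$. The following are equivalent.*

(a) *There is $\kappa>0$ such that $\operatorname{dist}(\zeta,S)\le\kappa\|\phi_{\rm NR}(F(\zeta),G(\zeta))\|$ for all $\zeta$ near $\bar\zeta$.*

(b) *There is $\mu>0$ such that $\|\nabla\Psi(\zeta)\|^2\ge\mu\Psi(\zeta)$ for all $\zeta$ near $\bar\zeta$.*

*If $\nabla\Psi$ is $L$-Lipschitz near $\bar\zeta$ and $t\in(0,2/L)$, they are also equivalent to the following.*

(c) *There is $\vartheta\in(0,1)$ such that, for all $\zeta^0$ near $\bar\zeta$, the sequence (2) satisfies $\Psi(\zeta^k)\le\vartheta^k\Psi(\zeta^0)$ for all $k$.*

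*Proof* (a)$\Rightarrow$(b). If (b) fails, there are points $\zeta_j\to\bar\zeta$ with $\rho_j>0$ and $\|\nabla\Psi(\zeta_j)\|=o(\rho_j)$. Let $\zeta_j^*$ be a nearest solution to $\zeta_j$. By (a) and Theorem 2.1(a), $\|\zeta_j-\zeta_j^*\|=O(\rho_j)$. Since $z$ is continuously differentiable,

$$z(\zeta_j)-z(\zeta_j^*)=z'(\zeta_j)(\zeta_j-\zeta_j^*)+o(\rho_j).$$

Hence $D_j:=\|z(\zeta_j)-z(\zeta_j^*)\|=O(\rho_j)$. Using Lemma 3.1(b), we also get

$$\langle g_j,z(\zeta_j)-z(\zeta_j^*)\rangle=\langle\nabla\Psi(\zeta_j),\zeta_j-\zeta_j^*\rangle+o(\rho_j^2)=o(\rho_j^2).$$

By (9), $E_j=o(\rho_j^2)$. Lemma 3.2 now gives $\rho_j^4=o(\rho_j^4)$, a contradiction.

(b)$\Rightarrow$(a). Near $\bar\zeta$ we have $\|\nabla\rho\|\ge m:=\sqrt{\mu/2}$ wherever $\rho>0$. Given $\zeta$, let $\xi$ minimize the coercive function $\rho(\cdot)+\frac m2\|\cdot-\zeta\|$. Then $\|\xi-\zeta\|\le2\rho(\zeta)/m$, so $\xi$ is near $\bar\zeta$ when $\zeta$ is. If $\rho(\xi)>0$, minimality gives $\|\nabla\rho(\xi)\|\le m/2$, which is impossible. Thus $\xi\in S$, and Theorem 2.1(a) gives (a).

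For the remaining implications, fix a small ball $\mathcal B$ around $\bar\zeta$ on which $\nabla\Psi$ is $L$-Lipschitz and $\|\nabla\Psi\|\le C\rho$. If $\zeta^j\in\mathcal B$ and $\Psi(\zeta^j)\le\vartheta^j\Psi(\zeta^0)$ for all $j\le k$, then

$$\sum_{j=0}^k\|\zeta^{j+1}-\zeta^j\|\le\frac{tC\rho(\zeta^0)}{1-\sqrt\vartheta}. \tag{22}$$

For $\zeta^0$ close enough to $\bar\zeta$, independently of $k$, this implies $\zeta^{k+1}\in\mathcal B$.

If (b) holds on $\mathcal B$, then (22) and the descent inequality (14) prove (c) by induction, with $\vartheta=\max\{1/2,1-\sigma\mu\}$ and $\sigma=t(1-Lt/2)$. Conversely, under (c), inequality (22) shows that the iterates converge to a solution at distance $O(\rho(\zeta^0))$ from $\zeta^0$. This gives (a). □

For affine pairs the main implication is quantitative and global. By (11), whenever $\|z(\zeta)-z(\zeta^*)\|\le\kappa\rho(\zeta)$ for some $\zeta^*\in S$, we have $\|\nabla\Psi(\zeta)\|^2\ge2(14\kappa)^{-8}\Psi(\zeta)$. Without monotonicity, the implication fails.

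*Example 3.2* Let $\mathcal K=\mathbb R_+^2$, $G(\zeta)=\zeta$ and $F(\zeta)=(s^2-3\zeta_1,0)$, where $s:=\zeta_2-1$. Near $(0,1)$, the solutions are the points with $\zeta_1=0$ or $3\zeta_1=s^2$, and (a) holds with $\kappa=1$. Let $\tau\in(0,1/3)$ maximize the scalar function $\psi(1-3\tau,\tau)$. At $\zeta_1=\tau s^2$, homogeneity shows that $\Psi$ is a positive multiple of $s^4$, while $\partial_1\Psi=0$ and $\partial_2\Psi=O(|s|^3)$. So (b) fails.

**Corollary 3.1** *Under the assumptions of Theorem 3.1, let $\bar\zeta$ be the limit of (2). If the local error bound holds at $\bar\zeta$, then $\Psi(\zeta^k)\to0$ Q-linearly and $\zeta^k\to\bar\zeta$ R-linearly. For affine pairs, including the conic programs of Example 2.2, this is the case when $\mathcal K=\mathbb R^n_+$ or $F(\bar\zeta)+G(\bar\zeta)\in\operatorname{int}\mathcal K$.*

*Proof* The first assertion follows from Theorem 3.2(b), (14) and (22). If $\mathcal K=\mathbb R^n_+$ and the pair is affine, the NR mapping is piecewise affine. It therefore has a local error bound at each of its zeros by Robinson's theorem [20].

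The strictly complementary case is familiar for conic programs (cf. [7,12]), and we give the short argument. The elements $\bar x:=F(\bar\zeta)$ and $\bar y:=G(\bar\zeta)$ share a Jordan frame [10]. Their eigenvalues satisfy $\lambda_i\mu_i=0$ and $\lambda_i+\mu_i>0$. The map $\Phi:=\phi_{\rm FB}(F,G)$ is $C^1$ near $\bar\zeta$.

Let $d\in\mathcal N:=\ker\Phi'(\bar\zeta)$, $u:=F'd$ and $w:=G'd$. Then $\bar y\circ u+\bar x\circ w=0$, that is,

$$(\mu_i+\mu_j)u_{ij}+(\lambda_i+\lambda_j)w_{ij}=0\qquad(i\le j).$$

Each $\langle u_{ij},w_{ij}\rangle$ is thus nonpositive. Their sum is nonnegative by monotonicity, so they all vanish. Hence $u_{ij}=0$ unless $\mu_i=\mu_j=0$, and $w_{ij}=0$ unless $\lambda_i=\lambda_j=0$. In other words, $u$ and $w$ lie in the spans of the two orthogonal faces of $\mathcal K$ whose relative interiors contain $\bar x$ and $\bar y$. So $\bar\zeta+d\in S$ for all small $d\in\mathcal N$.

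For $\zeta$ near $\bar\zeta$, let $\xi\in S$ be its projection onto $\bar\zeta+\mathcal N$. Then $\Phi(\zeta)=\Phi'(\bar\zeta)(\zeta-\xi)+o(\|\zeta-\xi\|)$. Since $\Phi'(\bar\zeta)$ is injective on $\mathcal N^\perp$, we get $\|\zeta-\xi\|=O(\rho(\zeta))$. Theorem 2.1(a) completes the proof. □

*Remark 3.1* The proof of Theorem 3.1 shows that $R$ is finite but gives no explicit bound for it. We do not claim global convergence without strict feasibility, without semialgebraicity, or in an arbitrary parametrization. Also, although the exponents in (10) and (11) are optimal, we do not know whether the exponent $1/4$ in (19) is. In Example 2.3, on the order of $R^3$ steps are needed to move from $R$ to $R/2$, so it cannot be raised above $1/3$.
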